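\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\ah}{\overline{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xo}{x^{\circ}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{titlepage}
\centering
{\LARGE\bfseries Reputation without Imitation\\ and the Shadow of the Capacity Trap\par}
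\vspace{1.1em}
\vspace{0.7em}
\begin{abstract}
An inspector faces a sequence of short-lived firms and may be constrained to audit less often than any functioning inspector can. The constrained type cannot be imitated, and under functioning capacity its probability vanishes exponentially fast. We show that it can nevertheless determine lifetime compliance. Suppose that the one-period game has a mixed equilibrium and that a violation is not a net loss to an inspector using high effort. As the inspector becomes patient, its payoff converges in every Nash equilibrium to one explicit limit, the same for all interior priors. With identical strategic firms, this limit exceeds the known-capacity payoff exactly when the inspector's break-even audit rate is below a likelihood-ratio cutoff. This can occur even if every available strategy refutes the constrained type. Violation then stays bounded away from its known-capacity level. Outside a countable set of constrained audit rates we obtain its limiting time path, and a higher constrained rate raises violation under a functioning inspector. The payoff guarantee comes from a reputation inequality for general games with short-lived opponents. A related discontinuity holds for one long-lived firm when detection ends the relationship and committed firms are sufficiently rare.
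\end{abstract}
\end{titlepage}

\section{Introduction}\label{sec:intro}

An agency that has carried out audits for years leaves little doubt that it is able to do so. It is natural to expect the firms it regulates to behave as though they had never doubted it. The doubt could return after a very long spell without audits, but a functioning agency will almost certainly not produce such a spell. This paper asks whether that remote possibility affects the enforcement that actually takes place.

Our starting point is \citet{Lukyanov}. His inspector is either functioning, with a choice between two audit rates, or constrained to a rate below both. Under payoff and belief conditions, enough missed audits lead in every equilibrium to a \emph{capacity trap}, in which strategic firms violate despite maximum functioning effort. The result concerns particular histories, which may be very unlikely. It leaves open play at other histories, lifetime payoffs, and lifetime welfare. We study these questions mainly in a version of his game in which a new firm arrives each period. We assume that the one-period game has a mixed equilibrium and that the reward from detection at least offsets the expected harm of a violation when effort is high.

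Existing reputation arguments suggest that the trap should not matter to a patient functioning inspector. They let a player imitate a type until its opponents come to expect that type's behavior. Here imitation is impossible. If the technologies are far enough apart, the probability of constrained capacity falls exponentially under \emph{every} strategy of the functioning inspector, at a speed that does not depend on patience.

Our central result is that the constrained type can matter all the same, and by an amount that we compute. Two audit frequencies govern the answer when strategic firms are identical. The first is the break-even rate $\xo$, at which a violation neither helps nor hurts the inspector. The second is the frequency $m^*$ at which the audit record is equally well explained by the constrained rate $q$ and by the deterrence rate $p^*$. If $\xo\geq m^*$, the inspector's payoff converges to its known-capacity value. If $\xo<m^*$, it converges in every Nash equilibrium to a strictly higher number: the payoff from auditing at frequency $m^*$ while all strategic firms violate. The frequency $m^*$ need not be available to either type. We give the corresponding formula for any distribution of the firms' gains from violation.

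The reason is that an inspector who is willing to exert effort must be compensated for giving up silence. Near the trap, silence is valuable to an inspector that profits from findings, because it brings more violation. Effort is then worthwhile only if firms already violate often. This makes nearby histories valuable, and hence makes silence valuable one step further from the trap. When $\xo<m^*$, only discounting weakens this chain. It therefore reaches beliefs of the order that a patient inspector encounters over its whole effective lifetime.

The consequences for compliance are large. With known capacity, firms violate at the one-period rate $a^*$. With uncertain capacity and $\xo>m^*$, the expected number of additional violations under a functioning inspector is bounded independently of patience. If $\xo<m^*$, the discounted violation rate rises in the limit at least a fraction $(m^*-\xo)/(p^*-\xo)$ of the way from $a^*$ to violation by all strategic firms. When $m^*$ is irrational, which excludes countably many values of $q$, this fraction is exact and we obtain the limiting time path. In that case disclosure of capacity lowers lifetime social loss, and a higher constrained rate raises it if constrained capacity is unlikely.

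The lower bound on payoffs follows from an inequality that is not specific to auditing. A player's equilibrium value is at least the value of any weighted combination of its actions, even with \emph{negative} weights on the actions it is currently using. Such combinations generate signal distributions that the player cannot produce. Adding them to the usual entropy argument gives a reputation bound for types that cannot be imitated. We also apply the idea to Lukyanov's original game with two long-lived players. If committed firms are sufficiently rare, any fixed doubt about capacity reduces a strategic firm's expected discounted lifetime from order at least $(1-\delta)^{-1/2}$ to order at most $\sqrt{\log(1/(1-\delta))}$, where $\delta$ is the discount factor.

\subsection*{Related literature}

The audit technology, the stage payoffs, and the capacity trap are due to \citet{Lukyanov}. \citet{MS} and \citet{CCZ} study other ways in which learning about a monitor weakens deterrence. \citet{OB} show that a patient regulator's reputation for a behavioral type can secure good conduct from myopic agents. Our question is what remains of a type after the record has all but excluded it.

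The classical payoff guarantee under imperfect monitoring is that of \citet{FL92}. We use the log posterior as \citet{Gossner} does in his entropy proof. \citet{Wiseman} and \citet{Hu} allow exogenous learning about the type, so that imitation is imperfect. Hu's bound is informative when that learning is slow. The closest recent work is \citet{DK}, who study a finite-horizon chain-store game with public signals and obtain asymptotically full deterrence, in particular under Hu's restriction. It is thus already known that reputation can survive some learning about the type. We obtain an exact limit for all equilibria of an infinite-horizon game with hidden effort, including cases in which no argument based on a single feasible deviation can give any gain (Section~\ref{sec:scope}). The effect is consistent with the disappearance of reputations in \citet{CMS}, since it fades at each fixed discount factor. It fades much more slowly than the belief does.

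Our use of indifference descends from the bounds for games with short-lived players in \citet{FKM} and \citet{FL94}. The signed weights correspond to multipliers on the incentive constraints in the latter paper. \citet{FS} characterize reputational equilibria in continuous time. The spread of incentives from a remote region recalls \citet{KW} and the infection arguments of \citet{Rubinstein} and \citet{BFP}.

Section~\ref{sec:model} describes the game, and Section~\ref{sec:beliefs} develops the tools and the known-capacity benchmark. Section~\ref{sec:main} contains the main results. Section~\ref{sec:design} compares policies, Section~\ref{sec:long} treats a long-lived firm, and Section~\ref{sec:scope} discusses scope. The Appendix proves the result on the time path.

\section{Model}\label{sec:model}

\subsection{Players, actions, and capacity}

Time is $t=0,1,\ldots$. The inspector has discount factor $\delta\in(0,1)$, and we write $\eps=1-\delta$. With probability $\mu_0$ it is constrained and audits with probability $q$ in each period. Otherwise it is functioning and privately chooses low or high effort, which produce an audit with probability $\al$ or $\ah$. Its type is persistent and private. Unless stated otherwise, $\mu_0\in(0,1)$.

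\begin{assumption}\label{ass:sep}
$0<q<\al<\ah<1$.
\end{assumption}

In each period a new firm chooses, simultaneously with the inspector, whether to violate. An audit detects a violation with probability $d\in(0,1)$ and never accuses a compliant firm. The public record shows whether each period ended with no audit, a clean audit, or a finding. Play continues with the next firm in all three cases.

\subsection{Payoffs}

A firm receives zero from compliance, $g>0$ from an undetected violation, and $-f<0$ from a detected one. It prefers to violate when its audit probability is below the threshold $\tilde p=g/[d(g+f)]$. Thresholds are private and are drawn independently of each other and of the inspector's type, from a common distribution. A firm committed to compliance has threshold zero. Put $G(p)=\Prob(\tilde p\geq p)$. A firm expecting an audit with probability $p$ violates with a probability $a$ satisfying
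\begin{equation}\label{eq:firm}
\Prob(\tilde p>p)\leq a\leq G(p).
\end{equation}

The inspector pays $c>0$ for an audit, receives $r\geq0$ for a finding, and loses $\ell\geq0$ from an undetected violation, with $r+\ell>0$. It observes nothing beyond its type, its efforts, and the public record. At audit rate $x$ its expected payoff is
\begin{equation}\label{eq:u}
u(x,a)=-cx+a\{xd(r+\ell)-\ell\}=b\,(x-\xo)-c\xo,
\end{equation}
where
\[
b=d(r+\ell)(a-a^*),\qquad a^*=\frac{c}{d(r+\ell)},\qquad \xo=\frac{\ell}{d(r+\ell)}.
\]
Thus $b$ is the current net return to an audit. We call $\xo$ the \emph{break-even rate}, since $u(\xo,a)$ does not depend on $a$. The inspector maximizes the expectation of $\eps\sum_t\delta^tu_t$.

\begin{assumption}\label{ass:pay}
There is $p^*\in(\al,\ah)$ with $\Prob(\tilde p>p^*)\leq a^*\leq G(p^*)$. In addition, $\xo\leq\ah$.
\end{assumption}

The first part says that $(p^*,a^*)$ is a mixed equilibrium of the one-period game with functioning capacity. The second says that a violation is not a net loss at high effort. Both assumptions are maintained for the audit game through Section~\ref{sec:design}. By \eqref{eq:firm},
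\begin{equation}\label{eq:sign}
b>0\ \Rightarrow\ p\leq p^*,\qquad\qquad b<0\ \Rightarrow\ p\geq p^*.
\end{equation}

In the \emph{common-threshold case}, a firm is committed with probability $\lambda\in[0,1-a^*)$ and otherwise has threshold $p^*$. This is Lukyanov's stage game. Here $b=\gamma$ if $p<p^*$ and $b=-c$ if $p>p^*$, where $\gamma=d(r+\ell)(1-\lambda-a^*)>0$.

\subsection{Histories and equilibrium}

We consider all Nash equilibria, with no Markov or public-strategy restriction. They exist by the usual truncation argument \citep{FL83}. Fix one. A \emph{history} will mean a public history of positive probability. Since all audit rates are interior, the set of histories does not depend on the inspector's type or strategy.

At a history $h$, let $\mu$ be the probability of constrained capacity and $a$ the violation probability. Let $x\in[\al,\ah]$ be the functioning inspector's audit rate, averaged over its private histories. The firm expects
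\begin{equation}\label{eq:p}
p=\mu q+(1-\mu)x,\qquad\text{so that}\qquad x-p=\mu(x-q)\in[0,\mu].
\end{equation}
Past efforts affect neither future payoffs nor the firms' strategies. The functioning inspector's optimal continuation value $W(h)$ therefore depends only on $h$, and any effort used with positive probability at $h$ attains it. We call $w(h)=W(h)+c\xo$ the \emph{premium}. It is bounded uniformly in $\delta$ and $h$.

\section{Beliefs and incentives}\label{sec:beliefs}

\subsection{Learning from the audit record}

Let $z=\log[(1-\mu)/\mu]$. Subscripts $A$ and $N$ denote values after an audit and after no audit. Given an audit, a finding has probability $da$ under either type, so it does not affect $z$. Define
\[
\Lambda(x)=\log\frac{x(1-q)}{q(1-x)},\qquad
m(x)=\frac{1}{\Lambda(x)}\log\frac{1-q}{1-x}.
\]
Bayes' rule gives
\begin{equation}\label{eq:z}
z_A=z+\log\frac xq=z+\Lambda(x)\{1-m(x)\},\qquad
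z_N=z-\log\frac{1-q}{1-x}=z-\Lambda(x)m(x).
\end{equation}
Each step is at most $L=\Lambda(\ah)$ in absolute value. If firms conjecture $x$ but audits arrive with probability $y$, the mean step is
\begin{equation}\label{eq:drift}
D(y,x)=\Lambda(x)\{y-m(x)\}=\KL(y\|q)-\KL(y\|x),
\end{equation}
where $\KL$ is relative entropy between Bernoulli distributions. Thus $m(x)$ is the frequency that favors neither hypothesis, as in the test of \citet{Chernoff}. It equals the average of the logistic function between the log odds of $q$ and of $x$. Hence $q<m(x)<x$, and $m(x)$ is strictly increasing in both $x$ and $q$.

A \emph{rule} assigns a number $y(h)\in[0,1]$ to each history. Let $\Prob^y$ be the law under which an audit occurs at $h$ with probability $y(h)$ and then yields a finding with probability $da(h)$. The quantities $x,a,\mu,w$ attached to a history keep their equilibrium values. The actual law under functioning capacity is $\Prob^x$.

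\begin{lemma}\label{lem:learn}
For every rule and $0<\theta\leq1/L$,
\begin{equation}\label{eq:exp}
\E^y[e^{-\theta z_{t+1}}\mid h_t]\leq e^{-\theta z_t}\{1-\theta D(y_t,x_t)+\theta^2L^2\}.
\end{equation}
If $D(y,x)\geq k>0$ at every history and $\theta=\min\{1,1/L,k/(2L^2)\}$, then
\begin{equation}\label{eq:decay}
\E^y\mu_t\leq\E^ye^{-\theta z_t}\leq e^{-\theta z_0}(1-\theta k/2)^t.
\end{equation}
This applies to $\Prob^x$ with $k=\KL(\al\|q)$. If $\al>m(\ah)$, it applies to every strategy of the functioning inspector, with $k=\Lambda(\al)\{\al-m(\ah)\}$.
\end{lemma}

\begin{proof}
The first claim uses $e^{-v}\leq1-v+v^2$ for $|v|\leq1$. The second follows by iteration and from $\mu\leq\min\{1,e^{-z}\}\leq e^{-\theta z}$. The values of $k$ come from \eqref{eq:drift}, since every strategy induces a rule with $y\geq\al$.
\end{proof}

These constants do not depend on $\delta$ or on the equilibrium. Firms learn the inspector's type within a vanishing share of a patient inspector's lifetime.

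\subsection{Notional audit rates}

Let $w_A$ be the expected premium after an audit, averaged over its two outcomes. For every $y\in[0,1]$, feasible or not, put
\[
J(y)=\eps b\,(y-\xo)+\delta\{yw_A+(1-y)w_N\}.
\]

\begin{lemma}\label{lem:notional}
At every history, $w=J(x)=\max_{y\in[\al,\ah]}J(y)$. If $x>\al$, then $J$ is nondecreasing on $[0,1]$. If $x<\ah$, it is nonincreasing. If a rule satisfies $w\leq J(y)$ at every history, then, counting dates from any history $h$,
\begin{equation}\label{eq:account}
w(h)\leq\eps\,\E^y\Big[\sum_{t\geq0}\delta^tb_t(y_t-\xo)\Bigm|h\Big].
\end{equation}
The same statement holds with both inequalities reversed.
\end{lemma}

\begin{proof}
The first claim is optimality. The function $J$ is affine. If $x>\al$, high effort is used and so is optimal, which gives $J(\ah)\geq J(\al)$. The case $x<\ah$ is symmetric. Iterating $w\leq J(y)$ gives \eqref{eq:account}, because the weights $y,1-y$ are nonnegative and $w$ is bounded.
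\end{proof}

In particular, an inspector that uses high effort with positive probability obtains at least $J(0)$. It does as well as if it could ensure silence, although it cannot.

\subsection{The known-capacity benchmark}

\begin{proposition}\label{prop:known}
For every $\mu_0\in[0,1)$ and every $\delta$, $w\geq0$ at every history. If $\mu_0=0$, then $w=0$ and $a=a^*$ at every history of every equilibrium.
\end{proposition}

\begin{proof}
If $\xo\geq\al$, the feasible rule $y=\xo$ gives $w\geq0$. If $\xo<\al$, use $y=\al$ when $b\geq0$ and $y=\xo$ when $b<0$. In the latter case $x\geq p\geq p^*>\al$, so $w\geq J(\xo)$. The flow $b(y-\xo)$ is always nonnegative, and Lemma~\ref{lem:notional} gives $w\geq0$.

Now let $\mu_0=0$, so that $p=x$. By \eqref{eq:sign}, $b>0$ implies $x<\ah$, and $b<0$ implies $x>\al$. Use $y=0$ in the first case, $y=1$ in the second, and $y=x$ if $b=0$. Then $w\leq J(y)$ and the flow is nonpositive, so $w=0$. The slope of $J$ is therefore $\eps b$. A positive $b$ would force $x=\ah$ and a negative $b$ would force $x=\al$. Hence $b=0$.
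\end{proof}

Repetition alone thus changes neither the payoff nor the violation rate. Any premium is due to the constrained type.

\section{The value of a type that cannot be imitated}\label{sec:main}

We first prove a reputation bound for general games. We then show that it is exact in the audit game and determine what it implies for violation.

\subsection{A general reputation bound}

In this subsection a long-lived player privately chooses an action $i$ from a finite set. The action generates a public signal $j$ from a finite set, with full-support distribution $\rho_i$. With probability $\mu_0\in(0,1)$ the player is instead a mechanical type, whose signals are independent with an arbitrary full-support distribution $Q$. Each short-lived opponent moves simultaneously and chooses a response $\beta\in B(P)$, where $P$ is its forecast of the signal given the public record. The strategic type has a bounded payoff $u(i,\beta)$. The record may also contain a finite-valued variable, such as a finding, whose distribution given the history and the signal is independent of the player's type and actions.

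For weights $\xi$, write $\rho_\xi=\sum_i\xi_i\rho_i$ and $u(\xi,\beta)=\sum_i\xi_iu(i,\beta)$. For a mixed action $\pi$, let
\[
X(\pi)=\Big\{\xi:\ \textstyle\sum_i\xi_i=1,\ \ \rho_\xi\geq0,\ \ \xi_i\geq0\text{ whenever }\pi_i=0\Big\}.
\]
Actions in the support of $\pi$ may receive negative weight. For $\kappa\geq0$, define
\begin{equation}\label{eq:v}
v(\kappa)=\inf_{\pi,\mu,\beta}\ \sup_{\xi\in X(\pi)}
\Big\{u(\xi,\beta)+\kappa\sum_j\rho_\xi(j)\log\frac{Q(j)}{P(j)}\Big\},
\end{equation}
where $\mu\in(0,1)$, $P=\mu Q+(1-\mu)\rho_\pi$, and $\beta\in B(P)$.

\begin{theorem}\label{thm:general}
For every $\delta\in(0,1)$ and $\kappa\geq0$, the strategic type's normalized value at every history of every Nash equilibrium satisfies
\[
W(h)\geq v(\kappa)+\eps\kappa\log\mu(h).
\]
\end{theorem}

\begin{proof}
Fix $h$. Let $\pi$ be the strategic type's average action there and $W_j$ its expected value after signal $j$. Put $J_i=\eps u(i,\beta)+\delta\sum_j\rho_i(j)W_j$. Then $W(h)\geq J_i$, with equality if $\pi_i>0$. For every $\xi\in X(\pi)$ it follows that $\sum_i\xi_i\{W(h)-J_i\}\geq0$, that is,
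\[
W(h)\geq\eps u(\xi,\beta)+\delta\sum_j\rho_\xi(j)W_j.
\]
Let $k=\inf_h\{W(h)-(\eps\kappa/\delta)\log\mu(h)\}$, which is finite because $W$ is bounded and $\log\mu<0$. The posterior after $j$ is $\mu Q(j)/P(j)$, so $\delta W_j\geq\delta k+\eps\kappa\log\{\mu Q(j)/P(j)\}$. Since $\rho_\xi$ is a probability distribution, we may substitute this bound and take the supremum over $\xi$. This gives
\begin{equation}\label{eq:step}
W(h)\geq\eps v(\kappa)+\delta k+\eps\kappa\log\mu(h).
\end{equation}
The last term is at least $(\eps\kappa/\delta)\log\mu(h)$. Hence $k\geq\eps v(\kappa)+\delta k$, so $k\geq v(\kappa)$. Substitution in \eqref{eq:step} completes the proof.
\end{proof}

The sum in \eqref{eq:v} equals $\KL(\rho_\xi\|P)-\KL(\rho_\xi\|Q)$. If $Q=\rho_\xi$ for a feasible mixed action $\xi$, using that action everywhere gives Gossner's argument, and letting $\kappa$ grow gives the Fudenberg--Levine bound. A fixed feasible action with $\rho_\xi\neq Q$ pays an entropy cost each period, as in Hu's bound. Negative weights allow the evidence to be moved toward $Q$ even when all feasible actions move it away.

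\begin{example}
A seller chooses the probability $x\in\{\al,\ah\}$ of a good signal and earns $a-cx$, where $a$ is the probability of a purchase. Buyers purchase if their forecast $p$ exceeds $\bar p\in(\al,\ah)$ and do not if it is lower. With complete information, low effort and no trade form an equilibrium. Add a type whose signal is good with probability $Q\in(\ah,1)$. If $p>\bar p$, high effort makes the braces in \eqref{eq:v} at least $1-c-\kappa\KL(\ah\|Q)$. If $p\leq\bar p$, low effort is in the support, so the weights that make the good signal certain are allowed. They give at least $-c+\kappa\log(Q/\bar p)$. Equating the two bounds shows that, as $\delta\to1$, the seller secures at least
\[
\frac{\log(Q/\bar p)}{\log(Q/\bar p)+\KL(\ah\|Q)}-c.
\]
For any such $Q$, however easily distinguished from high effort, this is positive when $c$ is small.
\end{example}

\subsection{The limit payoff}

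Return to the audit game. Let $\bar b(x)=d(r+\ell)\{G(x)-a^*\}$, which is upper semicontinuous and is nonnegative for $x\leq p^*$. Define
\begin{equation}\label{eq:Pi}
\Pi=\max_{x\in[\al,p^*]}\ \bar b(x)\,\{m(x)-\xo\}^+.
\end{equation}

\begin{theorem}\label{thm:payoff}
Maintain Assumptions~\ref{ass:sep} and~\ref{ass:pay}, and fix $\mu_0\in(0,1)$. As $\delta\to1$, the functioning inspector's payoff converges to $-c\xo+\Pi$, uniformly over Nash equilibria. More precisely, there is $\kappa\geq0$, depending only on the stage game and $q$, such that at every history
\begin{equation}\label{eq:lower}
w(h)\geq\Pi+\eps\kappa\log\mu(h),
\end{equation}
and, uniformly over equilibria and histories with $\mu(h)\leq\mu_0$,
\begin{equation}\label{eq:upper}
w(h)\leq\Pi+o(1).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} If $\Pi=0$, use Proposition~\ref{prop:known} and $\kappa=0$. Otherwise let $\hat x$ attain \eqref{eq:Pi}, and put $\hat b=\bar b(\hat x)$ and $\kappa=\hat b/\Lambda(\hat x)$. Then $\hat x>m(\hat x)>\xo$. Apply Theorem~\ref{thm:general} to the payoff $b(y-\xo)$. Weights on the two efforts correspond to audit rates $y$, and the expression in braces in \eqref{eq:v} is
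\[
b(y-\xo)+\kappa\{\KL(y\|p)-\KL(y\|q)\}.
\]
If $b\geq\hat b$, take the feasible rate $y=\hat x$. Since $\KL(\hat x\|q)=\Lambda(\hat x)\{\hat x-m(\hat x)\}$, the expression is at least
\[
\hat b(\hat x-\xo)-\hat b\{\hat x-m(\hat x)\}=\Pi.
\]
If $b<\hat b$, then $p\geq\hat x$ by \eqref{eq:firm}. Thus $x>p\geq\al$, high effort is in the support, and $y=0$ is allowed. It gives
\[
-b\xo+\kappa\log\frac{1-q}{1-p}\geq-\hat b\xo+\kappa\Lambda(\hat x)m(\hat x)=\Pi.
\]
Hence $v(\kappa)\geq\Pi$, which proves \eqref{eq:lower}.

\emph{Upper bound.} Let $\bar z=3\log(1/\eps)$, and take $\eps$ small enough that $p^*+\eps^3<\ah$. If $z\geq\bar z$, then $0\leq x-p\leq\eps^3$ by \eqref{eq:p}. Use the rule
\begin{equation}\label{eq:rule}
y=\begin{cases}
m(x)&\text{if }z\geq\bar z\text{ and }b>0,\\
1&\text{if }z\geq\bar z\text{ and }b<0,\\
x&\text{otherwise.}
\end{cases}
\end{equation}
In the first case $x\leq p^*+\eps^3<\ah$ and $y<x$. In the second, $x\geq p^*>\al$ and $y>x$. Lemma~\ref{lem:notional} therefore gives $w\leq J(y)$ everywhere, so \eqref{eq:account} applies.

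Consider the flow $b(y-\xo)$ when $z\geq\bar z$. It is nonpositive if $b\leq0$. If $b>0$, it is at most $\bar b(p)\{m(x)-\xo\}^+$, where $x\geq\al$, $p\leq p^*$, and $0\leq x-p\leq\eps^3$. Every limit point of such pairs has $x=p\in[\al,p^*]$. By upper semicontinuity, the flow is at most $\Pi+o(1)$.

The flow is bounded, so it remains to show that histories with $z<\bar z$ have vanishing weight. Under \eqref{eq:rule}, $D(y,x)\geq0$ everywhere, and $D(y,x)\geq k=\KL(\al\|q)$ when $z<\bar z$. Take $\theta=\sqrt\eps/L$ in \eqref{eq:exp}. Since $\delta(1+\eps)\leq1$,
\[
\delta\,\E^y[e^{-\theta z_{t+1}}\mid h_t]\leq e^{-\theta z_t}-\delta\theta ke^{-\theta\bar z}\,\mathbf 1_{\{z_t<\bar z\}}.
\]
Multiply by $\delta^t$, take expectations, and sum. Starting from any history with $z\geq z_0$, we obtain
\begin{equation}\label{eq:occupation}
\eps\sum_{t\geq0}\delta^t\,\Prob^y(z_t<\bar z)\leq\frac{\eps\,e^{\theta(\bar z-z_0)}}{\delta\theta k}=O(\sqrt\eps).
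\end{equation}
This proves \eqref{eq:upper}. The two bounds at the initial history give the limit.
\end{proof}

When $\Pi>0$, the limit payoff is $\max_{x\in[\al,p^*]}u(m(x),G(x))$. This resembles a commitment problem, except that firms respond to $x$ while the inspector's payoff is evaluated at $m(x)$. In the common-threshold case, write $m^*=m(p^*)$ and $\Lambda^*=\Lambda(p^*)$. Then
\[
\Pi=\gamma\,(m^*-\xo)^+,\qquad\text{with }\kappa=\gamma/\Lambda^*\text{ when }\Pi>0.
\]
If $q<\xo<m^*$, the premium is positive even though the constrained type's own payoff, $u(q,1-\lambda)$, is below the known-capacity payoff. The inspector then benefits from a type that it would not want to imitate.

\subsection{Violation under a functioning inspector}

Let
\[
\A(h_t)=\eps\,\E^x\Big[\sum_{n\geq0}\delta^na_{t+n}\Bigm|h_t\Big]
\]
be the discounted violation rate from $h_t$ onward under functioning capacity. When $\xo<m^*$, define
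\begin{equation}\label{eq:s}
s=\frac{m^*-\xo}{p^*-\xo}\in(0,1),\qquad \A^*=a^*+s\,(1-\lambda-a^*).
\end{equation}

\begin{theorem}\label{thm:violation}
Consider the common-threshold case under Assumptions~\ref{ass:sep} and~\ref{ass:pay}, and fix $\mu_0\in(0,1)$. Take any sequence of Nash equilibria with $\delta\to1$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item If $\xo>m^*$, then $\E^x\sum_{t\geq0}|a_t-a^*|$ is bounded by a constant independent of $\delta$ and of the equilibrium. In particular, $\A(h_0)\to a^*$.
\item If $\xo<m^*$, then $\liminf\A(h_0)\geq\A^*>a^*$.
\item If $\xo<m^*$ and $m^*$ is irrational, then $\A(h_0)\to\A^*$. Moreover, for each $\tau>0$ and $t=\lfloor\tau/\eps\rfloor$, in $\Prob^x$-probability,
\[
x_t\to p^*,\qquad \A(h_t)\to a^*+s\,(1-\lambda-a^*)\,e^{-\tau(1-s)/s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\check x\in(p^*,\ah)$ with $m(\check x)<\xo$, and put $\check z=-\log(\check x-p^*)$. If $z\geq\check z$ and $b>0$, then $x\leq\check x<\ah$ by \eqref{eq:sign} and \eqref{eq:p}. Use $y=\min\{x,\xo\}$ at such histories, $y=1$ if $z\geq\check z$ and $b<0$, and $y=x$ otherwise. Then $w\leq J(y)$ everywhere, and the flow is nonpositive when $z\geq\check z$. At every history,
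\[
D(y,x)\geq k=\min\big\{\KL(\al\|q),\ \Lambda(\al)\{\xo-m(\check x)\}\big\}>0.
\]
Let $\theta$ be as in \eqref{eq:decay}. By that bound and Markov's inequality, the expected number of dates with $z_t<\check z$, starting from $z$, is at most $Ce^{-\theta z}$. Here and below $C$ denotes a constant that is independent of $\delta$ and of the equilibrium and may change between lines. Proposition~\ref{prop:known} and \eqref{eq:account} give $0\leq w\leq C\eps e^{-\theta z}$.

When $z\geq\check z$, the slope $\eps b+\delta(w_A-w_N)$ of $J$ is nonpositive if $b>0$ and nonnegative if $b<0$. Thus $\eps|b|\leq|w_A-w_N|$, and $|b|\leq Ce^{-\theta z}$. Since $b$ is bounded, the same inequality holds for $z<\check z$. Summing with \eqref{eq:decay} under $\Prob^x$ proves the claim.

(ii) By \eqref{eq:sign}, $b(p-p^*)\leq0$. Hence \eqref{eq:p} gives $b(x-\xo)\leq b(p^*-\xo)+C\mu$. Apply \eqref{eq:account} with $y=x$ and use Lemma~\ref{lem:learn}:
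\[
w(h_0)\leq d(r+\ell)(p^*-\xo)\{\A(h_0)-a^*\}+C\eps.
\]
The left side converges to $\gamma(m^*-\xo)$ by Theorem~\ref{thm:payoff}.

Part (iii) is proved in the Appendix.
\end{proof}

The limit in (iii) is the discounted forward average of the path
\[
a^*+(1-\lambda-a^*)\,e^{-\tau(1-s)/s}.
\]
In this time-averaged sense, play begins with violation by all strategic firms and returns to $a^*$ over a period of order $1/(1-\delta)$. Throughout that period audits occur at the known-capacity rate, and firms are almost certain that capacity is functioning.

\section{Comparative statics of capacity and rewards}\label{sec:design}

Let $\mathcal H>0$ be the social harm from an undetected violation and $C_s\geq0$ the resource cost of an audit. Fines and rewards are transfers. Because all equilibria have the same limit, losses can be compared over the entire horizon.

\begin{corollary}\label{cor:welfare}
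Under the hypotheses of Theorem~\ref{thm:violation}(iii), expected average discounted social loss converges to
\begin{equation}\label{eq:loss}
\mu_0\{\mathcal H(1-\lambda)(1-dq)+C_sq\}+(1-\mu_0)\{\mathcal H\A^*(1-dp^*)+C_sp^*\}.
\end{equation}
Revealing the inspector's type at date zero lowers this limit by $(1-\mu_0)\mathcal H(1-dp^*)(\A^*-a^*)$. The rate $\A^*$ is strictly increasing in $q$ and does not depend on $\al$, $\ah$, or $\mu_0$. Of two audit technologies $(q,\al,\ah)$ satisfying the hypotheses, the one with the higher $q$ therefore has the higher limit loss for all sufficiently small $\mu_0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:violation}(iii) gives the second term. Under constrained capacity, $z$ has bounded steps with mean at most $-\KL(q\|\al)$. Hence $p<p^*$ and $a=1-\lambda$ outside a vanishing discounted share of dates, which gives the first term. After disclosure, firms facing constrained capacity behave in the same way. Under functioning capacity Proposition~\ref{prop:known} gives $a=a^*$, and hence $x=p^*$. Finally, $m^*$ is strictly increasing in $q$.
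\end{proof}

A better constrained technology is harder to tell apart from deterrence, so its influence lasts longer. Lukyanov finds that raising the constrained rate and lowering the peak can reduce loss over a finite horizon inside the trap. The corollary identifies an opposing effect at the histories that a functioning inspector typically reaches.

Rewards for findings can also backfire. As $r\to\infty$, the known-capacity violation rate $a^*$ tends to zero. The break-even rate tends to zero as well, so $\A^*$ tends to $(1-\lambda)m^*/p^*>0$.

\begin{example}\label{ex:numbers}
Let $(g,f,c,\ell,d,\lambda)=(1,4,0.3,1,0.9,0.05)$ and $(q,\al,\ah)=(0.02,0.2,0.5)$. Then $p^*=2/9$ and $m^*=\log(63/50)/\log14\approx0.0876$, which is irrational by unique factorization. Since $m(\ah)\approx0.173<\al$, every strategy refutes the constrained type. The limiting violation rates under functioning capacity are:
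\begin{center}
\begin{tabular}{@{}rccc@{}}
\toprule
$r$&$\xo$&$\mu_0=0$&any $\mu_0\in(0,1)$\\
\midrule
4&0.222&0.067&0.067\\
11&0.093&0.028&0.028\\
19&0.056&0.017&0.196\\
99&0.011&0.003&0.346\\
\bottomrule
\end{tabular}
\end{center}
At $r=19$, $\delta=0.999$, and $\mu_0=0.01$, inequality \eqref{eq:lower} already guarantees 94 percent of the limit premium. Raising $q$ to $0.05$ at $r=19$ raises the limiting violation rate from $0.196$ to $0.368$.
\end{example}

\section{A long-lived firm}\label{sec:long}

We now consider Lukyanov's original game. There is one firm, with discount factor $\delta$, which is committed with probability $\lambda_0\in[0,1)$. A finding ends the game, and payoffs are not normalized. Let $\lambda$ now be the posterior probability of commitment and $\sigma$ the strategic firm's average violation probability, so that $a=(1-\lambda)\sigma$.

We use the following facts from \citet[Lemmas 3.1--3.2 and Section 3.2]{Lukyanov}. Their proofs apply unchanged when $\lambda_0$ or $\mu_0$ is zero. In a sequential equilibrium, each strategic player's belief about its opponent and its continuation value depend only on the public history. Capacity beliefs follow \eqref{eq:z}, while $\lambda_N=\lambda$ and $\lambda_A=\lambda/(1-da)$, where $A$ now denotes a clean audit. The firm's gain from violating is
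\[
\Delta_F=g-pd(g+f)-\delta pdV_A,
\]
where $V_A\geq0$ is its value after a clean audit. The functioning inspector's cost $U$, the negative of its value, is the minimum over $y\in[\al,\ah]$ of
\[
\Gamma(y)=cy+a\{\ell-yd(r+\ell)\}+\delta\{y(1-da)U_A+(1-y)U_N\},
\]
and the minimum is attained at $x$.

Let $T$ be the expected discounted number of active periods when the firm is strategic and the inspector is functioning. Each violation is then detected with probability between $d\al$ and $d\ah$, so a short lifetime corresponds to frequent violation.

\begin{theorem}\label{thm:long}
Suppose $0<q<\al<g/[d(g+f)]<\ah<1$ and $\ell>0$. For each $\mu_0\in[0,1)$ there are positive constants $C_1,C_2,C_3$, independent of $\delta$ and $\lambda_0$, such that the following holds in every sequential equilibrium when $\delta$ is close to one.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item If $\mu_0=0$ and $\lambda_0\leq C_1\sqrt\eps$, then $T\geq C_2/\sqrt\eps$.
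\item If $\mu_0>0$, then $T\leq C_3\sqrt{\log(1/\eps)}$ for every $\lambda_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\underline U$ be the infimum of $U$ over active histories. If $a\geq\sqrt\eps$, then $\Delta_F\geq0$, so $x=p<\ah$ and $\Gamma$ is nondecreasing. Thus $U\geq\Gamma(0)\geq\ell\sqrt\eps+\delta\underline U$. If $a<\sqrt\eps$, then
\[
U=\Gamma(x)\geq c\al-r\sqrt\eps+\delta\underline U-\sqrt\eps\,\underline U^+.
\]
Taking the infimum gives $\eps\underline U\geq\min\{\ell\sqrt\eps,\ c\al-r\sqrt\eps-\sqrt\eps\,\underline U^+\}$. For small $\eps$ it follows that $\underline U\geq\min\{\ell,c\al/4\}/\sqrt\eps$. On the other hand, $U(h_0)\leq\lambda_0c/\eps+(c+\ell)T$. This proves (i) for small $C_1$ and $C_2$.

(ii) We first determine when the firm can be willing to comply. For $\alpha\in\{q,\al\}$, put
\[
\overline V(\alpha)=\frac{g-\alpha d(g+f)}{\eps+\delta\alpha d}>0,
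\qquad\text{so that}\qquad
g-\alpha d\{g+f+\delta\overline V(\alpha)\}=\eps\overline V(\alpha).
\]
Against audit rates of at least $\alpha$, neither action followed by the continuation $\overline V(\alpha)$ yields more than $\overline V(\alpha)$. No strategy can therefore earn more. Conditioning on the inspector's type gives $pV_A\leq\mu q\overline V(q)+(1-\mu)x\overline V(\al)$, and hence
\[
\Delta_F\geq\mu\eps\overline V(q)-(1-\mu)(x-\al)g/\al.
\]
Since $\overline V(q)\geq g-qd(g+f)$, we conclude that
\begin{equation}\label{eq:comply}
\sigma<1\quad\Rightarrow\quad x>\al\ \text{ and }\ z\geq z_F=\log\frac{\eps\al\{g-qd(g+f)\}}{g}.
\end{equation}

Next define $Z=(U-\lambda\al c/\eps)/(1-\lambda)$. Permanent low effort shows that $Z\leq(c+\ell)/\eps$. The updating rule gives $(1-da)\lambda_A=\lambda$ and $(1-da)(1-\lambda_A)=(1-\lambda)(1-d\sigma)$. We always have $U\leq\Gamma(\al)$, and by \eqref{eq:comply} we have $U\leq\Gamma(0)$ when $\sigma<1$. These inequalities imply
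\begin{align}
Z&\leq c+\ell+\delta\{\al(1-d\sigma)Z_A+(1-\al)Z_N\},\label{eq:Z1}\\
Z&\leq\sigma\ell+\delta Z_N\qquad\text{if }\sigma<1.\label{eq:Z2}
\end{align}
Let $n=(z-z_F+L)^+$ and $k_0=\log[(1-q)/(1-\al)]$. Then $n$ rises by at most $L$ in a period, and $n_N\leq n-k_0$ whenever $\sigma<1$. Fix $\beta\in(0,\ell/k_0]$ and put
\[
\sigma_0=\frac{\beta k_0}{\ell},\qquad
\bar k=\frac{c+\ell+\beta L}{\al d\sigma_0},\qquad
k=\sup_h\{Z(h)-\beta n(h)\}<\infty.
\]
Suppose $k>\bar k$. Where $\sigma<\sigma_0$, inequality \eqref{eq:Z2} gives $Z-\beta n\leq\delta k$. Where $\sigma\geq\sigma_0$, inequality \eqref{eq:Z1} gives $Z-\beta n\leq k-\al d\sigma_0(k-\bar k)$. Both bounds are strictly below $k$, a contradiction. Hence $Z(h_0)\leq C/\beta+\beta n(h_0)$.

Now $n(h_0)=\log(1/\eps)+O(1)$, so the choice $\beta=\{\log(1/\eps)\}^{-1/2}$ gives $Z(h_0)\leq C\sqrt{\log(1/\eps)}$. Expected audit costs are at least $\al c$ per active period and the reward is received at most once. Thus $Z(h_0)\geq\al cT-r$, which proves (ii).
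\end{proof}

No restriction on the reward is needed here. A finding spares the inspector its future audit costs, and for a patient inspector this saving acts as a large reward.

\section{Implications and scope}\label{sec:scope}

A current assessment of capacity can be a poor guide to the effect of capacity uncertainty. Under Theorem~\ref{thm:violation}(iii), an observer would find confident firms and a normal audit rate, together with persistently high violation. Certifying capacity is valuable in the model even though it seems to tell firms little. The certification must be conclusive, since the limit is the same for every positive prior.

The results concern exact equilibrium, and this is essential. Consider the common-threshold case with $\al>m(\ah)$. Let the inspector make $p=p^*$ whenever it can and use high effort otherwise. Let firms violate with probability $a^*$ in the first case and $1-\lambda$ in the second. Firms then respond optimally. By the argument of Lemma~\ref{lem:learn}, the second case arises in a bounded expected number of periods under every inspector strategy, so every strategy earns a premium of order $\eps$. This profile is an approximate equilibrium with no limit premium. Consequently no bound obtained from the firms' learning and a single feasible deviation can establish Theorem~\ref{thm:payoff} when $\Pi>0$. The proof must use the inspector's optimality at unlikely histories, and the prediction is only as credible as that assumption.

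Several cases remain open. We have not determined the limiting violation rate when $\xo=m^*$, and for rational $m^*>\xo$ we have only its lower bound. The exact payoff result does not cover $\xo>\ah$ or overlapping capacities. Theorem~\ref{thm:general} applies in those cases, but we do not claim that it is tight in general. With a long-lived firm we have bounds on duration, not a characterization of equilibrium.

\section{Conclusion}

A type can affect a patient player's payoff without being imitated and without remaining plausible. In the audit game studied here, the effect is the same in the limit of all equilibria. With identical strategic firms it is present exactly when the break-even audit rate lies below the frequency at which the record favors neither constrained capacity nor deterrence. The capacity trap then matters for lifetime compliance through the incentives it creates at histories far outside it.

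\appendix
\section{The time path of violation}

This appendix proves Theorem~\ref{thm:violation}(iii). Assume the common-threshold case with $\xo<m^*$ and $m^*$ irrational, so that $\Pi=\gamma(m^*-\xo)$ and $\kappa=\gamma/\Lambda^*$. Limits are taken along the given sequence of equilibria, and $\bar z=3\log(1/\eps)$.

The main task is to exclude audit rates below $p^*$ far from the trap. Such a rate requires a large gap between the premiums after silence and after an audit. We show that this gap would propagate toward the trap and grow, until it reached a range of beliefs in which no such gap can exist. When two histories $h,h'$ of the same equilibrium are compared, primes mark the quantities at $h'$.

\subsection{Monotonicity}

\begin{lemma}\label{lem:mono}
If $\mu(h)<\mu(h')$, then $w(h)\leq w(h')$. Moreover, $p\leq p^*$ at every history.
\end{lemma}

\begin{proof}
Let $k$ be the supremum of $w-w'$ over pairs with $\mu<\mu'$. It suffices to show that $w-w'\leq\delta k$ for each such pair. Note that $b<b'$ implies $p\geq p^*\geq p'$, and hence $x>\xo$.

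Suppose $x<x'$. Then $\mu_N<\mu_N'$ by \eqref{eq:z}. Since $J$ is nonincreasing and $J'$ is nondecreasing, $w-w'\leq J(y)-J'(y)$ for every $y\leq x$. If $b\geq b'$, the choice $y=0$ gives the bound. If $b<b'$, then also $\mu_A=\mu q/p<\mu'q/p'=\mu_A'$, and $y=\xo$ gives it.

Suppose $x\geq x'$. Then $\mu_A<\mu_A'$ and $p>p'$, so $b\leq b'$. If $x>x'$, then $J$ is nondecreasing and $J'$ is nonincreasing, and $w-w'\leq J(1)-J'(1)\leq\delta k$. If $x=x'$, then also $\mu_N<\mu_N'$, and $w-w'\leq\eps(b-b')(x-\xo)+\delta k\leq\delta k$.

This proves monotonicity, and in particular $w_A\leq w_N$. If $p>p^*$, then $b=-c$ and $J$ is strictly decreasing. This forces $x=\al<p^*$, contrary to $x\geq p$.
\end{proof}

\subsection{A range of beliefs with a known slope}

\begin{lemma}\label{lem:barrier}
Put $e(h)=w(h)/\eps+\kappa z(h)$. For every $\zeta>0$ and all sufficiently small $\eps$, there is $z^*\in[\bar z,\zeta/\eps]$ such that $e$ varies by at most $\zeta$ over the histories with $|z(h)-z^*|\leq L$.
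\end{lemma}

\begin{proof}
Use the rule \eqref{eq:rule}. For small $\nu>0$, call a history \emph{regular} if $z\geq\bar z$, $|x-p^*|\leq\nu$, and $b\geq\gamma-\nu$. At an irregular history with $z\geq\bar z$, the flow $b(y-\xo)$ is at most
\[
\max\big\{\gamma\{m(p^*-\nu)-\xo\}^+,\ (\gamma-\nu)(m^*-\xo)\big\}+o(1),
\]
which is below $\Pi$ by a fixed amount. At regular histories it is at most $\Pi+o(1)$. Its discounted mean is at least $w(h_0)=\Pi+o(1)$. Together with \eqref{eq:occupation}, these facts imply
\[
\iota=\eps\sum_{t\geq0}\delta^t\,\Prob^y(h_t\text{ is irregular})\to0.
\]
By a diagonal choice, we may let $\nu\to0$ along the sequence and retain $\iota\to0$.

Fix an integer $n$, and let $M=\lceil(\sqrt\iota+\sqrt\eps)/\eps\rceil$. Since $\eps M\to0$, the expected number of irregular dates before $M+n$ is at most $2\iota/\eps=o(M)$. There is therefore a regular history $h^*$, at a date before $M$, from which an irregular history is reached within $n$ periods with probability $o(1)$. At a regular history $y=m^*+o(1)$ and $a=1-\lambda+o(1)$, so all three signals have $\Prob^y$-probability bounded away from zero. Hence, for small $\eps$, every descendant of $h^*$ within $n$ periods is regular. Put $z^*=z(h^*)$. All these histories have $\bar z\leq z=o(1/\eps)$, so their premiums are $\Pi+o(1)$ by Theorem~\ref{thm:payoff}.

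At a regular history $x$ is interior, so $w=J(0)=J(1)$. At depths below $n$ it follows that
\begin{align*}
(w_N-w)/\eps&=b\xo+w_N=\gamma m^*+o(1),\\
(w_A-w)/\eps&=-b(1-\xo)+w_A=-\gamma(1-m^*)+o(1).
\end{align*}
By \eqref{eq:z}, $e$ changes by $o(1)$ after silence and by $o(1)$ on average after an audit. Consider $i$ audits and $j$ silences, with $i+j\leq n$. Choosing the lower-valued outcome of each audit gives a descendant with $e\leq e(h^*)+o(1)$. Choosing the higher-valued outcome gives one with $e\geq e(h^*)-o(1)$. Both have
\[
z=z^*+\Lambda^*\{i(1-m^*)-jm^*\}+o(1).
\]

Because $m^*$ is irrational, the numbers $\Lambda^*\{i(1-m^*)-jm^*\}$ with $i,j\geq0$ are dense in the real line. Let $\chi=\min\{1/2,\zeta/(8\kappa)\}$. Take $n$ large enough that those with $i+j\leq n$ meet every subinterval of $[-L-1,L+1]$ of length $\chi$. If $|z(h)-z^*|\leq L$, there is then a descendant $h'$ with $0<z(h)-z(h')\leq2\chi+o(1)$ and $e(h')\leq e(h^*)+o(1)$. Lemma~\ref{lem:mono} gives $w(h)\leq w(h')$, so $e(h)\leq e(h^*)+\zeta/4+o(1)$. A descendant on the other side of $z(h)$ gives $e(h)\geq e(h^*)-\zeta/4-o(1)$.
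\end{proof}

\subsection{Auditing far from the trap}

\begin{lemma}\label{lem:far}
For every $\eta>0$ and all sufficiently small $\eps$, $p=p^*$ at every history with $z\geq\eta/\eps$.
\end{lemma}

\begin{proof}
We first claim that any two histories with $z,z'\geq\bar z$ have immediate successors, marked by $+$, such that
\begin{equation}\label{eq:propagate}
w'_+-w_+\geq(w'-w)/\delta,\qquad z_+-z'_+\leq z-z'+C\eps^3.
\end{equation}
Whenever audit successors are used, take the higher-valued one at $h'$ and the lower-valued one at $h$. By Lemma~\ref{lem:mono} and \eqref{eq:p}, $x,x'\leq p^*+\eps^3$. There are four cases.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If $x,x'\geq p^*$, both rates are interior and $w'-w=J'(\xo)-J(\xo)$. This is $\delta$ times an average of $w_A'-w_A$ and $w_N'-w_N$. Choose the signal with the larger difference. The distance changes by at most $C\eps^3$, since $|x-x'|\leq\eps^3$.
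\item If $x=x'<p^*$, then $b=b'=\gamma$, and the same argument applies to $J'(x)-J(x)$.
\item If $x<x'$ and $x<p^*$, then $b=\gamma\geq b'$. Hence $w'-w\leq J'(1)-J(1)\leq\delta(w_A'-w_A)$, and an audit lowers $z-z'$.
\item If $x'<x$ and $x'<p^*$, then $b'=\gamma\geq b$. Hence $w'-w\leq J'(0)-J(0)\leq\delta(w_N'-w_N)$, and silence lowers $z-z'$.
\end{enumerate}
This proves \eqref{eq:propagate}.

Choose $0<\zeta<\min\{\eta/2,\ \gamma(e^{\eta/(2L)}-1)\}$, and take $z^*$ from Lemma~\ref{lem:barrier}. Suppose that $p<p^*$ at some history with $z\geq\eta/\eps$. There $b=\gamma$ and $x<\ah$, so $\delta(w_N-w_A)\geq\eps\gamma$. Its silent successor $h'$ and one of its audit successors $h$ therefore satisfy
\[
w'-w\geq\eps\gamma,\qquad z-z'\leq\Lambda^*+C\eps^3.
\]
Apply \eqref{eq:propagate} repeatedly as long as $z'\geq z^*$. This is permitted because $w'>w$ implies $z\geq z'$ by Lemma~\ref{lem:mono}. After $j$ steps the gap $w'-w$ is at least $\eps\gamma\delta^{-j}$. Premiums are bounded, so the procedure stops within $C\eps^{-1}\log(1/\eps)$ steps. The final pair then satisfies
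\[
z^*-L\leq z'<z^*,\qquad 0\leq z-z'\leq\Lambda^*+o(1).
\]
Since $\Lambda^*<L$, Lemma~\ref{lem:barrier} applies to both histories and gives
\[
(w'-w)/\eps\leq\zeta+\kappa(z-z')\leq\zeta+\gamma+o(1).
\]
But $z'$ has fallen from at least $\eta/\eps-L$ to below $\zeta/\eps$. For small $\eps$ this takes at least $\eta/(2L\eps)$ steps, so $(w'-w)/\eps\geq\gamma e^{\eta/(2L)}$. This contradicts the choice of $\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:violation}(iii)}

Under $\Prob^x$, the steps of $z$ are bounded and have mean $\KL(x\|q)\geq\KL(\al\|q)$. Start at any history with $z\geq z_0$, and fix $\tau>0$ and $0<\eta<\tau\KL(\al\|q)$. By Chebyshev's inequality for martingales, after $t=\lfloor\tau/\eps\rfloor$ periods we have $z_t\geq\eta/\eps$ with probability tending to one, uniformly in the starting history. Lemma~\ref{lem:far} and \eqref{eq:p} give $x_t\to p^*$ in probability.

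Bounded convergence has two consequences. First, starting from $h_0$,
\begin{equation}\label{eq:zlimit}
\eps z_t\to\tau\KL(p^*\|q)=\tau\Lambda^*(p^*-m^*)
\end{equation}
in probability. Second, \eqref{eq:account} holds with equality for $y=x$, so uniformly over histories with $z\geq z_0$,
\begin{equation}\label{eq:wA}
w(h)=d(r+\ell)(p^*-\xo)\{\A(h)-a^*\}+o(1).
\end{equation}
At $h_0$ this gives $\A(h_0)\to\A^*$.

Now take histories $h$ with $\eps z(h)\to Y>0$, and fix $\eta\in(0,Y)$. While $z\geq\eta/\eps$, the rate $x$ is interior and $w=J(\xo)$, an equation with zero flow. Let $S$ be the first time at which $z<\eta/\eps$ under the constant rule $y=\xo$. Iteration gives
\[
w(h)=\E^{\xo}[\delta^Sw(h_S)\mid h].
\]
Before $S$, the mean step of $z$ is $-\Lambda^*(m^*-\xo)+o(1)$. Hence $\eps S\to(Y-\eta)/[\Lambda^*(m^*-\xo)]$ in probability. Theorem~\ref{thm:payoff} gives $\Pi-\kappa\eta-o(1)\leq w(h_S)\leq\Pi+o(1)$. Letting $\eps\to0$ and then $\eta\to0$ yields
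\[
w(h)\to\Pi\exp\Big\{-\frac{Y}{\Lambda^*(m^*-\xo)}\Big\}.
\]
Combine this with \eqref{eq:zlimit} and \eqref{eq:wA}. Since $(p^*-m^*)/(m^*-\xo)=(1-s)/s$, the stated path follows.\qed

\end{document}
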